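# The price of additive delay allowances in Γ-robust project scheduling

Claude

*Autonomous unpublished manuscript*

*Keywords:* Robust project scheduling, Budgeted uncertainty, Two-stage robust optimization, Decision rules, Approximation algorithms

**Abstract.** In the Γ-robust two-stage project scheduling problem without resource constraints, a baseline schedule is fixed, up to Γ tasks are delayed, and the schedule is repaired at a cost for earliness and tardiness. We ask what is lost if each delay grants each task a fixed allowance of time, the allowances from different delays are added, and all allowances are paid in full.

Let ρ be the ratio of the largest to the smallest positive maximum delay of a task. We prove that the worst-case loss over instances with min{Γ, ρ} ≤ κ is a factor Θ(log κ / log log κ). In particular, the loss is bounded by a constant when ρ is bounded, for every network, every budget and all nonnegative costs. A compact linear program achieves the upper bound, which gives a polynomial-time approximation algorithm for the two-stage problem. In contrast, the values given by affine schedules and by McCormick envelopes with the standard valid big-M can be too large by a factor arbitrarily close to Γ, even for ρ = 1.

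## 1. Introduction

The dates of a project are usually promised before the durations of its tasks are known. Late dates are expensive, and so is moving a date once it has been promised. Koster et al. (2024) model this trade-off as the Γ-robust two-stage project scheduling problem. The planner pays for a baseline schedule and for its cheapest repair in the worst scenario with at most Γ delays. They prove that evaluating a given baseline is strongly NP-hard. They also give an exact algorithm and several heuristics, which come without approximation guarantees.

In this model, the repair is found by optimizing over the whole project. A party responsible for one task therefore has no simple rule that tells it how far its date may move. A natural rule would say that a delay of task $i$ allows task $v$ to be moved by an agreed number of days, and that the days granted by several delays add up. We call these *additive allowances*, and we ask how much it costs to commit to them.

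There is reason to expect a high price. Delays add up along a path, but they overlap on parallel paths, and a sum cannot tell these cases apart. Indeed, requiring the repaired finish times to be affine in the delays can increase the cost by a factor close to Γ. Allowances, however, only *bound* the finish times. The schedule inside the bounds need not be affine, and this makes a large difference.

We make three contributions. First, we show that the best allowances with nonnegative coefficients are found by a compact linear program (Theorem 1). Its value is never larger than the McCormick bound of Koster et al. with their valid choice of $M$. It can be smaller than that bound, and than the cost of the best affine schedule, by a factor approaching Γ (Theorem 2).

Second, we bound the loss (Theorem 3). Let $\rho$ be the ratio of the largest to the smallest positive maximum delay. If $\min\{\Gamma,\rho\}\le\kappa$, the linear program is within a factor $O(\log\kappa/\log\log\kappa)$ of the two-stage optimum. If the maximum delays take $k$ different positive values, it is within a factor $O(k)$. We are not aware of an earlier published polylogarithmic guarantee for this problem.

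Third, both orders of growth are best possible for additive allowances, even if coefficients of either sign are permitted (Theorem 4).

Section 2 reviews related work. Section 3 introduces allowances and the linear program. Sections 4 and 5 prove the upper and the lower bound, and Section 6 concludes.

## 2. Literature review

The model of Koster et al. (2024) combines the stochastic model of Zhu et al. (2007) with the uncertainty set of Bertsimas and Sim (2004). Under this set, a worst-case longest path can be found by dynamic programming (Bruni et al., 2017), and the recursion can be embedded in a compact formulation (Bold and Goerigk, 2021). We use the same embedding. Bendotti et al. (2023) study anchored tasks, whose dates never move, and characterize them by worst-case paths between pairs of tasks. An anchored task corresponds to an allowance of zero, and our Lemma 1 is the analogous standard fact for time windows.

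Affine decision rules go back to Ben-Tal et al. (2004). Wiesemann et al. (2012) show that they can be suboptimal for start times in project networks, and work with paths instead. Zhen et al. (2018) improve decision rules by first eliminating some recourse variables. Additive allowances are an instance of their idea: one writes the finish times as separate variables, eliminates them, and applies affine rules to earliness and tardiness. The connection between affine rules and linearizations of the bilinear second stage is developed by Ardestani-Jaafari and Delage (2021). Our contribution is to determine how good the resulting rule is.

The closest guarantee is due to El Housni and Goyal (2021). They prove that affine rules are within $O(\log n/\log\log n)$ of optimal when there are $n$ recourse variables, the recourse matrix is nonnegative, and the vector of right-hand sides lies in a budgeted set. El Housni et al. (2024) treat more general packing uncertainty sets. El Housni and Goyal also show that their guarantee fails for network matrices, and they ask for policies with guarantees when the recourse matrix has negative entries. Precedence constraints have such entries. Passing to paths removes them, but then each right-hand side is a sum of many delays and the vector of right-hand sides no longer ranges over a budgeted set. So their theorem applies to neither formulation.

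Two further ideas are borrowed. Lemma 3 uses randomized rounding with alterations, as in Bansal et al. (2012). The lower bound iterates a gadget of the kind used for the flow relaxation of directed Steiner tree by Zosin and Khuller (2002) and Li and Laekhanukit (2022).

## 3. Additive allowances

### 3.1. The two-stage problem

Let $G=(V,A)$ be an acyclic digraph on the tasks $V=\{v_0,\dots,v_{n+1}\}$, all reachable from $v_0$. Task $v$ has a nominal duration $t_v\ge0$ and a maximum delay $u_v\ge0$. Both are zero for the dummy source $v_0$ and the dummy sink $v_{n+1}$. We assume $u\neq0$ and let $\rho$ be the ratio of the largest to the smallest positive $u_v$. For an integer $\Gamma\ge1$, the scenarios form the set

$$\mathcal U_\Gamma=\Big\{\xi\in[0,1]^V:\ \sum_{v\in V}\xi_v\le\Gamma\Big\}.$$

We may assume $\Gamma\le|V|$. We write $(r)_+=\max\{r,0\}$ and $u(S)=\sum_{i\in S}u_i$, and likewise for other vectors. The indicator vector of $S$ is $\mathbf 1_S$.

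A *schedule for $\xi$* is a vector $C\in\mathbb R^V$ with $C_{v_0}=0$ and $C_w\ge C_v+t_w+u_w\xi_w$ for all $(v,w)\in A$. A *baseline* is any $F\in\mathbb R^V_{\ge0}$ with $F_{v_0}=0$. Given costs $c_v,d_v^+,d_v^-\ge0$, the problem of Koster et al. (2024) is

$$\mathrm{OPT}=\min_F\Big\{c^TF+\max_{\xi\in\mathcal U_\Gamma}f(\xi,F)\Big\},\tag{1}$$

where

$$f(\xi,F)=\min_{C\text{ schedule for }\xi}\ \sum_{v\in V}\big(d_v^+(C_v-F_v)_++d_v^-(F_v-C_v)_+\big).$$

*Additive allowances* for $F$ are affine functions $y_v^+,y_v^-:\mathcal U_\Gamma\to\mathbb R_{\ge0}$, with $y^\pm_{v_0}=0$, such that every $\xi\in\mathcal U_\Gamma$ has a schedule $C$ with

$$F_v-y_v^-(\xi)\le C_v\le F_v+y_v^+(\xi)\qquad\forall v\in V.\tag{2}$$

The allowances are paid whether or not they are used. The total cost is thus

$$c^TF+\max_{\xi\in\mathcal U_\Gamma}\sum_{v\in V}\big(d_v^+y_v^+(\xi)+d_v^-y_v^-(\xi)\big).$$

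We compare three values, each minimized over the baseline as well.

- ADD is the least total cost of additive allowances.
- LP is the least total cost when $y_v^\pm(\xi)=a_v^\pm+\sum_i b^\pm_{vi}\xi_i$ with $a^\pm,b^\pm\ge0$.
- AFF is the least total cost when $F+y^+(\xi)-y^-(\xi)$ must itself be a schedule for every $\xi$. This is the usual affine decision rule for the formulation of Koster et al.

By definition, $\mathrm{OPT}\le\mathrm{ADD}\le\min\{\mathrm{LP},\mathrm{AFF}\}$.

### 3.2. A compact formulation

All paths are directed and have at least one arc. For a path $P$, let $P^\circ$ be the set of its tasks other than the first, and let $t(P)=t(P^\circ)$.

**Lemma 1.** *Let $\underline C\le\overline C$ be vectors in $\mathbb R^V$ that vanish at $v_0$. A schedule $C$ for $\xi$ with $\underline C\le C\le\overline C$ exists if and only if*

$$\overline C_w-\underline C_v\ge t(P)+\sum_{i\in P^\circ}u_i\xi_i\qquad\text{for every $v$–$w$ path }P.$$

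**Proof.** Necessity follows by adding the precedence constraints along $P$. For sufficiency, set $C_{v_0}=0$ and, in topological order,

$$C_w=\max\Big\{\underline C_w,\ \max_{(v,w)\in A}\,(C_v+t_w+u_w\xi_w)\Big\}.\tag{3}$$

This is a schedule with $C\ge\underline C$. Each $C_w$ equals either $\underline C_w$, or $\underline C_v$ plus the duration of some $v$–$w$ path. Hence $C_w\le\overline C_w$. ∎

Paths that start after $v_0$ cannot be ignored. Take two tasks in series with $t=0$, $u=1$ and $\Gamma=1$. Both have earliest guaranteed finish time 1. If these times are the baseline and the second task is delayed, then the first must finish early or the second late. So the single-stage schedule can have a positive repair cost when earliness is penalized, contrary to a remark in Koster et al. (2024, Section 4.4).

A *marked path* $p$ is a path $P$ together with a set $T_p\subseteq P^\circ$ of at most $\Gamma$ tasks, all with $u_i>0$. We say that $p$ *marks* the tasks in $T_p$, and we apply notation for paths to marked paths as well.

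**Theorem 1.** *LP is the value of the following linear program, in which $F_{v_0}$, $a^\pm_{v_0}$ and all $b^\pm_{v_0i}$ are fixed to zero:*

$$\begin{aligned}
\min\ & c^TF+\sum_{v}(d_v^+a_v^++d_v^-a_v^-)+\Gamma\theta+\sum_i\lambda_i\\
\text{s.t. }&\theta+\lambda_i\ge\sum_v(d_v^+b_{vi}^++d_v^-b_{vi}^-)&&\forall i\in V\\
&F_w+a_w^+-F_v+a_v^-\ge t(p)+\sum_{i\in T_p}(u_i-b^-_{vi}-b^+_{wi})&&\forall\text{ marked $v$–$w$ paths }p\\
&F,a^\pm,b^\pm,\theta,\lambda\ge0.
\end{aligned}\tag{4}$$

*It has an equivalent formulation with $O(\Gamma|V|^2|A|)$ variables and constraints.*

**Proof.** The first constraints, together with $\Gamma\theta+\sum_i\lambda_i$, arise by dualizing the maximum in the total cost. By Lemma 1, condition (2) can be met in every scenario exactly if

$$F_w+a_w^+-F_v+a_v^-\ge t(P)+\sum_{i\in P^\circ}u_i\xi_i-\sum_{i\in V}(b^-_{vi}+b^+_{wi})\xi_i$$

for all $v$–$w$ paths $P$ and all $\xi\in\mathcal U_\Gamma$. The vertices of $\mathcal U_\Gamma$ are binary, and only tasks $i\in P^\circ$ with $u_i>0$ can have a positive coefficient on the right. This gives the second group of constraints.

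For the compact form, fix $v$ and a task $w\ne v$ reachable from it. Introduce free variables $L_{j,\gamma}$ for all $j$ reachable from $v$ and $0\le\gamma\le\Gamma$, and set $L_{v,\gamma}=0$. For each arc $(i,j)$ with $i$ reachable from $v$, including $i=v$, require

$$L_{j,\gamma}\ge L_{i,\gamma}+t_j,\qquad L_{j,\gamma}\ge L_{i,\gamma-1}+t_j+u_j-b^-_{vj}-b^+_{wj},$$

the latter for $\gamma\ge1$ only. By induction in topological order, the least feasible $L_{w,\Gamma}$ is the largest right-hand side in (4) over marked $v$–$w$ paths. The constraints for this pair can therefore be replaced by $F_w+a_w^+-F_v+a_v^-\ge L_{w,\Gamma}$. ∎

This leads to the following polynomial-time method. Its baseline has cost at most LP in problem (1).

> **Algorithm 1** Baseline with additive allowances
>
> **Input:** $G$, $\Gamma$, $t$, $u$, $c$, $d^+$, $d^-$
>
> **Output:** a baseline, allowances, and a repair for any given scenario
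>
> 1. Solve the compact form of (4). Announce $F$ and $y_v^\pm(\xi)=a_v^\pm+\sum_ib^\pm_{vi}\xi_i$.
> 2. Given $\xi$, compute a schedule by (3) with $\underline C=F-y^-(\xi)$.

Our analysis uses the dual of (4). It has a weight $\varphi_p\ge0$ for each marked path. Let $\varphi^-(v)$ and $\varphi^+(v)$ be the total weights of the paths that start and end at $v$, respectively. Let $\varphi^\pm(v,i)$ be the same sums restricted to paths that mark $i$. Program (4) is feasible and bounded, so

$$\mathrm{LP}=\max_{\varphi\ge0,\ \xi\in\mathcal U_\Gamma}\ \sum_p\varphi_p\big(t(p)+u(T_p)\big)\tag{5a}$$

subject to, for all $v\ne v_0$ and $i\in V$,

$$\varphi^+(v)-\varphi^-(v)\le c_v,\tag{5b}$$

$$\varphi^\pm(v)\le d_v^\pm,\tag{5c}$$

$$\varphi^\pm(v,i)\le d_v^\pm\,\xi_i.\tag{5d}$$

### 3.3. Relation to affine schedules and McCormick envelopes

Let $X$ be the set of arc flows $x\ge0$ whose inflow minus outflow lies in $[-d_v^-,d_v^+]$ at every $v\neq v_0$. Fix $M\ge\sum_vd_v^+$, which is the valid bound on arc flows given by Koster et al. (2024). Their McCormick program has the value

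$$\mathrm{MC}=\min_F\Big\{c^TF+\max_{x,\xi,q}\sum_{(v,w)\in A}\big((F_v-F_w+t_w)x_{vw}+u_wq_{vw}\big)\Big\},$$

where $x\in X$, $\xi\in\mathcal U_\Gamma$ and

$$(x_{vw}-M(1-\xi_w))_+\le q_{vw}\le\min\{x_{vw},M\xi_w\}.$$

We have omitted their variables for negative deviations, which can be set to zero. Koster et al. also experiment with smaller $M$, for which the value need not be an upper bound on OPT.

**Theorem 2.** *Every instance satisfies $\mathrm{LP}\le\mathrm{MC}$. For all integers $N\ge\Gamma\ge1$ there is an instance with $\rho=1$ such that*

$$\mathrm{LP}\le N/\Gamma+\Gamma,\qquad \mathrm{AFF}\ge N,\qquad \mathrm{MC}\ge N.$$

**Proof.** Let $(\varphi,\xi)$ be optimal in (5), and let $x$ be the arc flow induced by $\varphi$. By (5c), $x\in X$ and $x\le M$, so $q_{vw}=\min\{x_{vw},M\xi_w\}$ is feasible. By (5d), $q_{vw}$ is at least the weight of the paths that use $(v,w)$ and mark $w$. By (5b), $c^TF+\sum(F_v-F_w)x_{vw}\ge0$ for every baseline. Hence $\mathrm{MC}\ge\mathrm{LP}$.

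The instance consists of $N$ parallel copies of one subproject. A copy has a set $S$ of $\Gamma$ parallel tasks with $u_i=1$. They all precede a task $h$, which precedes two tasks $g$ and $g'$. We set

$$c_g=1/\Gamma,\qquad d_g^+=N,\qquad c_{g'}=d_{g'}^+=1.$$

All other costs, durations and delays are zero.

For LP, take $F_g=1$, $y_g^+=0$, $F_{g'}=0$ and $y_{g'}^+(\xi)=\xi(S)$ in each copy. Every other task except $v_0$ gets the window $[0,1]$, at no cost, and $y^-=0$. These allowances are feasible and cost at most $N/\Gamma+\Gamma$.

For AFF, let $C(\xi)=F+y^+(\xi)-y^-(\xi)$ be an affine schedule. Fix a copy and let $\alpha=C_h(0)$. Since $C_h(\mathbf 1_{\{i\}})\ge1$ for all $i\in S$, we have $C_h(\mathbf 1_S)\ge\Gamma-(\Gamma-1)\alpha$. Now draw the scenario $0$ with probability $1-1/\Gamma$, and the scenario $\mathbf 1_S$ of each copy with probability $1/(\Gamma N)$. The fixed copy contributes at least

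$$\tfrac1\Gamma\big(F_g+y_g^+(\mathbf 1_S)\big)+\big(1-\tfrac1\Gamma\big)\big(F_{g'}+y^+_{g'}(0)\big)\ \ge\ \tfrac1\Gamma\big(\Gamma-(\Gamma-1)\alpha\big)+\big(1-\tfrac1\Gamma\big)\alpha=1$$

to the expected total cost. Thus $\mathrm{AFF}\ge N$.

For MC, choose one task $i\in S$ in each copy, set $\xi_i=\Gamma/N$, and send one unit of flow along $v_0,i,h,g'$. Let $q_{vw}=\min\{x_{vw},M\xi_w\}$. Since $M\ge N$, we have $q_{v_0i}=1$. Every baseline then has value at least $c^TF-\sum_{g'}F_{g'}+N\ge N$. ∎

As $N$ grows, the ratio $N/(N/\Gamma+\Gamma)$ tends to $\Gamma$.

## 4. The upper bound

**Theorem 3.** *For every instance of (1), the following hold.*

*(a) If $\kappa\ge16$ and $\min\{\Gamma,\rho\}\le\kappa$, then $\mathrm{LP}\le O(\log\kappa/\log\log\kappa)\cdot\mathrm{OPT}$, with an absolute constant.*

*(b) If $u$ takes $k$ different positive values, then $\mathrm{LP}\le(528k+192)\cdot\mathrm{OPT}$.*

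*Algorithm 1 therefore approximates (1) within these factors in polynomial time.*

A solution of (5) resembles a random scenario in which task $i$ is delayed with probability $\xi_i$. Constraint (5d) says that the flow is feasible conditional on any *one* delay. It does not say that the delays along different paths can be realized together. We will rebuild the flow so that a sufficient part of its value is realized by actual scenarios.

Throughout this section, $(\varphi,\xi)$ is optimal in (5) and $F$ is optimal in (1). Let $\Omega$ be the worst-case repair cost of $F$, so that $\mathrm{OPT}=c^TF+\Omega$.

### 4.1. Plans and slack

A *plan* assigns weights $\psi(P)\ge0$ to paths such that $\psi^\pm(v)\le d_v^\pm$ for all $v\ne v_0$. As before, $\psi^-(v)$ and $\psi^+(v)$ are the weights starting and ending at $v$.

Let $C^0$ be a schedule attaining $f(0,F)$. The *slack* of a $v$–$w$ path $P$ is

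$$\sigma(P)=\max\{F_w,C^0_w\}-\min\{F_v,C^0_v\}-t(P).$$

**Lemma 2.**

*(a) Slack is nonnegative. If $P$ consists of an initial segment of $P_1$, a segment of $P_2$ and a final segment of $P_3$, then $\sigma(P)\le\sigma(P_1)+\sigma(P_2)+\sigma(P_3)$.*

*(b) For every plan $\psi$ and every $S\subseteq V$ with $|S|\le\Gamma$,*

$$\sum_P\psi(P)\big(u(P^\circ\cap S)-\sigma(P)\big)_+\le\Omega.$$

*(c) $\sum_p\varphi_p\big(t(p)+\sigma(p)\big)\le\mathrm{OPT}$.*

**Proof.** Part (a) follows from the identity

$$\sigma(P)=(C^0_v-F_v)_++\sum_{(i,j)\in P}(C^0_j-C^0_i-t_j)+(F_w-C^0_w)_+,$$

in which every term is nonnegative.

For (b), let $C$ attain $f(\mathbf 1_S,F)$. Each $v$–$w$ path $P$ satisfies $t(P)+u(P^\circ\cap S)\le C_w-C_v$ and $F_w-F_v\le t(P)+\sigma(P)$. Hence

$$\big(u(P^\circ\cap S)-\sigma(P)\big)_+\le(C_w-F_w)_++(F_v-C_v)_+.$$

The last term vanishes for $v=v_0$. Summing with the weights $\psi(P)$ gives at most $f(\mathbf 1_S,F)\le\Omega$.

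For (c), a marked $v$–$w$ path satisfies

$$t(p)+\sigma(p)=F_w-F_v+(C^0_w-F_w)_++(F_v-C^0_v)_+.$$

By (5b) and (5c), the weighted sum is at most $c^TF+f(0,F)\le\mathrm{OPT}$. ∎

### 4.2. Combining bursts of delays

A *burst* is a set $S$ of at most $\Gamma$ tasks together with a plan $\psi$ such that $S\subseteq P^\circ$ whenever $\psi(P)>0$. The next lemma extends Lemma 2(b) to fractional combinations of bursts.

**Lemma 3.** *Let $(S_I,\psi_I)$, $I\in\mathcal I$, be finitely many bursts, with weights $z_I\in[0,1]$. Suppose that $\sum_Iz_I\psi_I$ is a plan and that $\sum_Iz_I|S_I|\le\beta\Gamma$. Then*

$$\sum_Iz_I\sum_P\psi_I(P)\big(u(S_I)-\sigma(P)\big)_+\le4(2+\beta)\,\Omega.$$

**Proof.** Order $\mathcal I$ uniformly at random. Independently, select each $I$ with probability $z_I/(2+\beta)$. For a $v$–$w$ path $P$ with $\psi_I(P)>0$, define

$$Y(I,P)=\sum_{J\text{ selected, before }I}\left(\frac{\psi_J^-(v)}{d_v^-}+\frac{\psi_J^+(w)}{d_w^+}+\frac{|S_J|}{\Gamma}\right).$$

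The first fraction is omitted if $v=v_0$. The denominators that occur are positive because $\psi_I(P)>0$. The variable $Y(I,P)$ is independent of whether $I$ is selected, and the hypotheses give

$$\mathbb E\,Y(I,P)\le\frac{1+1+\beta}{2(2+\beta)}=\frac12.$$

Set $\chi_I(P)=\psi_I(P)\,(1-Y(I,P))_+$ if $I$ is selected and $\psi_I(P)>0$, and $\chi_I(P)=0$ otherwise. Then

$$\mathbb E\,\chi_I(P)\ge\frac{z_I\,\psi_I(P)}{2(2+\beta)}.\tag{6}$$

We claim that $\sum_I\chi_I$ is always a plan. Fix $w\neq v_0$ with $d_w^+>0$. Let $\ell_I=\psi_I^+(w)/d_w^+\le1$, and let $\Lambda_I$ be the sum of $\ell_J$ over the selected $J$ before $I$. For selected $I$,

$$\chi_I^+(w)/d_w^+\le\ell_I(1-\Lambda_I)_+\le\min\{\Lambda_I+\ell_I,1\}-\min\{\Lambda_I,1\}.$$

The right-hand sides telescope to at most 1. The same argument applies to starting tasks, and zero capacities are never used. This proves the claim.

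If some $\chi_I$ is nonzero, let $I^*$ be the last such index. The selected sets before $I^*$ have total size less than $\Gamma$. Apply Lemma 2(b) to their union with the plan $\sum_{I\neq I^*}\chi_I$, and again to $S_{I^*}$ with the plan $\chi_{I^*}$. In every outcome we obtain

$$\sum_I\sum_P\chi_I(P)\big(u(S_I)-\sigma(P)\big)_+\le2\Omega.$$

Taking expectations and using (6) finishes the proof. ∎

### 4.3. Splicing paths

We now turn the dual solution into bursts. Delaying a stretch of one marked path would use up the budget for the benefit of that path alone. We therefore route more flow through the stretch, borrowing beginnings and endings from other marked paths. The important restriction is that a path borrows only from paths whose marked delay is at most its own. It ensures that no path is borrowed too often.

**Lemma 4.** *Let $W\subseteq V$ and $B\ge1$. For every marked path $p$, let $T'_p\subseteq T_p\cap W$ satisfy $u_i\le Bu_j$ for all $i,j\in T'_p$. Then*

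$$\sum_p\varphi_p\,u(T'_p)\le144\sum_p\varphi_p\,\sigma(p)+192\Big(2+\frac{B\,\xi(W)}{\Gamma}\Big)\Omega.$$

**Proof.** Since slack is nonnegative, we may ignore all $p$ with $\varphi_p=0$ or $T'_p=\emptyset$, and assume that some path remains. Write

$$U_p=u(T'_p)>0,\qquad\mathcal P_i=\{p:i\in T'_p\},\qquad x_i=\varphi(\mathcal P_i).$$

The quantity to be bounded is $U=\sum_p\varphi_pU_p=\sum_iu_ix_i$. Only tasks with $x_i>0$ occur below. They satisfy $\xi_i>0$ by (5d). For $i\in T'_p$, let

$$\mathcal P_i(p)=\{q\in\mathcal P_i:U_q\le U_p\},\qquad r_{pi}=\varphi(\mathcal P_i(p))/x_i\le1.$$

*Construction.* We compare tasks by a fixed topological order. For every triple $I=(p,i,j)$ with $i,j\in T'_p$ and $i\le j$, set

$$S_I=\{h\in T'_p:i\le h\le j\},\qquad\omega_I=\varphi_p\frac{u_iu_j}{U_p^2},\qquad z_I=\omega_I\max\Big\{\frac{\xi_i}{x_i},\frac{\xi_j}{x_j}\Big\}.$$

Since $\omega_I\le\varphi_p\le\min\{x_i,x_j\}$, we have $0<z_I\le1$.

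For $q\in\mathcal P_i(p)$ and $q'\in\mathcal P_j(p)$, let $P(I,q,q')$ follow $q$ up to $i$, then $p$ up to $j$, and then $q'$ to its end. This is a path because $G$ is acyclic. As $q$ marks $i$, the path starts before $i$, so $S_I\subseteq P(I,q,q')^\circ$. Give it the weight

$$\mu(I,q,q')=\omega_I\,\frac{\varphi_q}{x_i}\,\frac{\varphi_{q'}}{x_j}.$$

Let $\psi_I$ assign weight $\mu(I,q,q')/z_I$ to $P(I,q,q')$, adding the weights of equal paths.

*Step 1: each $(S_I,\psi_I)$ is a burst.* The path $P(I,q,q')$ starts where $q$ starts. By (5d), for $v\ne v_0$,

$$\psi_I^-(v)\le\frac{\omega_I}{z_I}\cdot\frac{\varphi^-(v,i)}{x_i}\le\frac{\varphi^-(v,i)}{\xi_i}\le d_v^-.$$

In the same way, $\psi_I^+(v)\le\varphi^+(v,j)/\xi_j\le d_v^+$.

*Step 2: no path is used too often.* The total $\mu$-weight with a fixed middle path $p$ is at most $\sum_{i\le j}\omega_{(p,i,j)}\le\varphi_p$. For a fixed first path $q$, summing over $q'$ and $j$ bounds the total weight by

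$$\sum_{i\in T'_q}\frac{\varphi_q}{x_i}\sum_{p\in\mathcal P_i:\ U_p\ge U_q}\varphi_p\frac{u_i}{U_p}\ \le\ \varphi_q\sum_{i\in T'_q}\frac{u_i}{U_q}=\varphi_q.$$

Symmetrically, the total weight with a fixed last path $q'$ is at most $\varphi_{q'}$. By (5c), $\sum_Iz_I\psi_I$ is therefore a plan. By Lemma 2(a),

$$\sum_Iz_I\sum_P\psi_I(P)\,\sigma(P)\le3\sum_p\varphi_p\,\sigma(p).\tag{7}$$

*Step 3: the budget.* For $i<j$, bound the maximum in $z_I$ by the sum of its two arguments. Since $|T'_p|\,u_i\le BU_p$ for $i\in T'_p$, we get

$$\sum_Iz_I|S_I|\le\sum_p\varphi_p|T'_p|\sum_{i,j\in T'_p}\frac{u_iu_j}{U_p^2}\,\frac{\xi_i}{x_i}\le B\sum_p\varphi_p\sum_{i\in T'_p}\frac{\xi_i}{x_i}\le B\,\xi(W).$$

*Step 4: the delay that is retained.* Let $\bar r_p=\sum_{i\in T'_p}u_ir_{pi}/U_p$. The total $\mu$-weight of $I=(p,i,j)$ is $\omega_Ir_{pi}r_{pj}$. Using $r_{ph}\le1$, and letting $i,h,j$ range over $T'_p$, we obtain

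$$\sum_Iz_I\sum_P\psi_I(P)\,u(S_I)\ \ge\ \sum_p\frac{\varphi_p}{U_p^2}\sum_{i\le h\le j}(u_ir_{pi})(u_hr_{ph})(u_jr_{pj})\ \ge\ \frac16\sum_p\varphi_pU_p\,\bar r_p^{\,3}.\tag{8}$$

Any two paths satisfy $U_q\le U_p$ or $U_p\le U_q$. Hence

$$\sum_p\varphi_pU_p\,\bar r_p=\sum_i\frac{u_i}{x_i}\sum_{p,q\in\mathcal P_i:\ U_q\le U_p}\varphi_p\varphi_q\ \ge\ \frac12\sum_iu_ix_i=\frac U2.$$

By Jensen's inequality with the weights $\varphi_pU_p/U$, the right-hand side of (8) is at least $U/48$.

Steps 1–3 allow us to apply Lemma 3 with $\beta=B\xi(W)/\Gamma$. Together with (7) and (8), it gives

$$\frac U{48}-3\sum_p\varphi_p\,\sigma(p)\le4(2+\beta)\,\Omega,$$

which is the assertion. ∎

### 4.4. Grouping the delays

It remains to split the tasks into groups to which Lemma 4 applies. The groups are disjoint and share one budget, so the term containing $B$ is paid only once.

**Proof of Theorem 3.** For (a), let $B>1$ and let $m$ be an integer with $B^{m-1}\ge\kappa$. Let $u_{\min}$ be the smallest positive delay. A task with $u_i>0$ has *class* $\lfloor\log_B(u_i/u_{\min})\rfloor$. For $g=0,\dots,m-1$, let $W_g$ contain the tasks whose class is congruent to $g$ modulo $m$. Let $T_p^g$ consist of the tasks of highest class in $T_p\cap W_g$. Delays within $T_p^g$ differ by a factor of at most $B$.

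We claim that $u(T_p\cap W_g)\le2u(T_p^g)$. If $\rho\le\kappa$, all classes lie in $\{0,\dots,m-1\}$, so $T_p\cap W_g=T_p^g$. Otherwise $\Gamma\le\kappa$. If $T_p^g$ is nonempty and has class $s$, every other task in $T_p\cap W_g$ has delay less than

$$u_{\min}B^{s-m+1}\le u(T_p^g)/\Gamma.$$

There are at most $\Gamma$ such tasks, which proves the claim.

Apply Lemma 4 to each $W_g$ and use $\sum_g\xi(W_g)\le\Gamma$. This yields

$$\sum_p\varphi_p\,u(T_p)\le288\,m\sum_p\varphi_p\,\sigma(p)+384(2m+B)\,\Omega.$$

Add $\sum_p\varphi_pt(p)$ to both sides. By Lemma 2(c) and $\Omega\le\mathrm{OPT}$,

$$\mathrm{LP}\le(1056\,m+384\,B)\,\mathrm{OPT}.$$

The choice $B=\sqrt{\ln\kappa}$ and $m=1+\lceil2\ln\kappa/\ln\ln\kappa\rceil$ proves (a).

For (b), use one group $W_g$ for each positive value of $u$. Apply Lemma 4 with $B=1$ and $T'_p=T_p\cap W_g$. The same summation gives $\mathrm{LP}\le144k\,\mathrm{OPT}+192(2k+1)\,\Omega$, which implies (b). ∎

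We have not optimized the constants, and for small budgets the elementary bound $\mathrm{LP}\le2\Gamma\cdot\mathrm{OPT}$ is better. To see it, fix $i$ with $\xi_i>0$. By (5d), the weights $\varphi_p/\xi_i$ on the paths marking $i$ form a plan. Apply Lemma 2(b) with $S=\{i\}$, multiply by $\xi_i$ and sum over $i$. This gives $\sum_p\varphi_pu(T_p)\le\Gamma\sum_p\varphi_p\sigma(p)+\Gamma\Omega$, and Lemma 2(c) yields the bound.

## 5. The lower bound

We now show that delays of many different sizes force the loss in Theorem 3.

**Theorem 4.** *Let $H\ge2$ be an integer and $D=\lceil72\ln(6H^3)\rceil$. For every integer $\Gamma\ge H3^{DH}$ there is an instance with budget $\Gamma$, at most $\Gamma^2$ non-dummy tasks, $H$ different positive delays and $\rho\le3^{DH}$ such that*

$$\mathrm{OPT}\le2\qquad\text{and}\qquad\mathrm{ADD}\ge H.$$

*The instance has $t=0$, $d^-=0$ and $c=d^+$.*

The construction rests on a small gadget. Its properties (a) and (b) correspond to the conditions in Li and Laekhanukit (2022, Lemma 3.1 of the arXiv version). Let $Z=(\mathbb Z/3\mathbb Z)^D$, $E=\{0,1\}^D\subseteq Z$ and $\varepsilon=e^{-D/72}\le1/(6H^3)$. For $s\in Z$, define

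$$J(s)=\{z\in Z:\ \text{at least $5D/12$ coordinates of $z-s$ equal }1\}.$$

**Lemma 5.**

*(a) $|J(s)|\le\varepsilon|Z|$ for every $s\in Z$.*

*(b) If $x-s\in E$, then $|(x+E)\setminus J(s)|\le\varepsilon|E|$.*

*(c) For every $z\in Z$ there is a random pair $(x,s)$ with $x-s\in E$ such that $x$ is uniform on $z-E$ and $s$ is uniform on $Z$.*

**Proof.** If $z$ is uniform on $Z$, the coordinates of $z-s$ equal 1 independently with probability $1/3$. If $z$ is uniform on $x+E$ and $x-s\in E$, they do so with probability $1/2$. By Hoeffding (1963), a sum of $D$ independent binary variables deviates from its mean by at least $D/12$ in a given direction with probability at most $e^{-D/72}$. This proves (a) and (b).

For (c), choose the pair $(z-x,\,x-s)$ independently in each coordinate. Let it be $(0,0)$ or $(1,1)$ with probability $1/3$ each, and $(0,1)$ or $(1,0)$ with probability $1/6$ each. The first entry is uniform on $\{0,1\}$, and the sum of the entries is uniform on $\{0,1,2\}$. ∎

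**Proof of Theorem 4.** Let $\ell$ be the largest multiple of $3^{DH}$ with $H\ell\le\Gamma$. Then $\Gamma\le2H\ell$. For $j=1,\dots,H$, set $\pi_j=(2/3)^{D(j-1)}$ and $\ell_j=\pi_j\ell$, which is an integer.

*The network.* There are $H$ levels. Level $j$ has one *block* for each label $(x_1,\dots,x_{j-1},s)\in Z^j$. A block of level $j$ is a chain of $\ell_j$ tasks, each with maximum delay $1/\ell_j$. Arcs enter a block at its first task and leave it at its last.

There is also a *milestone* task for each $z=(z_1,\dots,z_H)\in Z^H$, with $c_z=d_z^+=|Z|^{-H}$. All other costs, durations and delays are zero. For a block $Q=(x_1,\dots,x_{j-1},s)$, define the set of milestones

$$R(Q)=(x_1+E)\times\dots\times(x_{j-1}+E)\times Z^{H-j+1}.$$

It has size $\pi_j|Z|^H$. The arcs outside the blocks are as follows.

- The source $v_0$ precedes all blocks of level 1.
- For $j<H$, block $(x_1,\dots,x_{j-1},s)$ precedes block $(x_1,\dots,x_{j-1},x_j,s')$ whenever $x_j-s\in E$.
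- A block $Q$ of level $H$ precedes the milestones in $R(Q)$.
- All milestones precede the sink.

The sets $R(Q)$ shrink along arcs, so a block $Q$ reaches only milestones in $R(Q)$. The number of non-dummy tasks is at most $3^{DH}(H\ell+1)\le\Gamma^2$, and $\rho=1/\pi_H\le3^{DH}$.

*The optimum is at most 2.* Take $F=0$ and repair by the earliest schedule. The cost in scenario $\xi$ is the average, over all milestones $z$, of the duration $L_z$ of a longest $v_0$–$z$ path.

Such a path traverses one whole block on each level. A block $Q$ contributes $\eta_Q\in[0,1]$, the average of $\xi$ over its tasks. So the cost is a convex function of $\eta$. On level $j$, the budget implies

$$\sum_Q\eta_Q\le\Gamma/\ell_j\le\lceil2H/\pi_j\rceil.$$

The bounds $0\le\eta\le1$ and these integer bounds for the levels define a polytope with binary vertices. It therefore suffices to bound the cost when $\eta$ is the indicator of a set $\mathcal S$ with at most $3H/\pi_j$ blocks on each level $j$. Then

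$$\sum_{Q\in\mathcal S}|R(Q)|\le3H^2|Z|^H,\tag{9}$$

and $L_z$ is the largest number of blocks of $\mathcal S$ on a path to $z$.

For a block $Q$ of level $j$ with last entry $s$, let

$$K(Q)=\{z\in R(Q):z_j\in J(s)\}.$$

By Lemma 5(a), $|K(Q)|\le\varepsilon|R(Q)|$. Suppose that $Q$ reaches a block $Q'$ of a higher level. Then $R(Q')\subseteq R(Q)$, and the $j$th factor of $R(Q')$ is $x_j+E$ with $x_j-s\in E$. By Lemma 5(b),

$$|R(Q')\setminus K(Q)|\le\varepsilon|R(Q')|.$$

For each $Q'\in\mathcal S$ that is reachable from another block of $\mathcal S$, fix one such block and call it $\mathrm{pr}(Q')$. A milestone with $L_z\ge2$ lies in $R(Q')$ for some such $Q'$. It therefore lies in $\bigcup_{Q\in\mathcal S}K(Q)$ or in one of the sets $R(Q')\setminus K(\mathrm{pr}(Q'))$. By (9), these milestones form a fraction of at most $6\varepsilon H^2\le1/H$ of all milestones. They have $L_z\le H$, and all others have $L_z\le1$. The average is at most 2.

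*Additive allowances cost at least $H$.* Let $\bar\xi$ equal $1/(\pi_j3^{Dj})$ on every task of level $j$, and zero outside the blocks. Its sum over each level is $\ell$, so $\bar\xi\in\mathcal U_\Gamma$.

Fix a milestone $z$, and call a block $Q$ *relevant* if $z\in R(Q)$. Level $j$ has $2^{D(j-1)}3^D=\pi_j3^{Dj}$ relevant blocks. Thus $\bar\xi$ sums to exactly $\ell_j$ over their tasks.

Apply Lemma 5(c) independently to $z_1,\dots,z_H$ to obtain pairs $(x_j,s_j)$. The blocks $Q_j=(x_1,\dots,x_{j-1},s_j)$ lie on one path to $z$. Each $Q_j$ is uniform among the relevant blocks of level $j$. Define a random vector $\xi^z$ that equals 1 on $Q_1,\dots,Q_H$, equals 0 on all other relevant blocks, and agrees with $\bar\xi$ elsewhere. It has the same sum as $\bar\xi$, so it lies in $\mathcal U_\Gamma$. Moreover, $\mathbb E\,\xi^z=\bar\xi$.

Every schedule for $\xi^z$ has $C_z\ge H$. Any baseline with additive allowances therefore satisfies $F_z+y_z^+(\xi^z)\ge H$. Since $y_z^+$ is affine, taking expectations gives

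$$F_z+y_z^+(\bar\xi)\ge H.$$

This holds for every milestone in the same scenario $\bar\xi$. The total cost is therefore at least $H$. ∎

Since $\ln(H3^{DH})=O(H\log H)$, the largest $H$ with $H3^{DH}\le\kappa$ is $\Omega(\log\kappa/\log\log\kappa)$. Theorems 3 and 4 thus determine the price of additive allowances up to constant factors.

**Corollary 1.** *The worst-case ratios $\mathrm{ADD}/\mathrm{OPT}$ and $\mathrm{LP}/\mathrm{OPT}$ both have the following orders of growth:*

- *$\Theta(\log\kappa/\log\log\kappa)$ over instances with $\Gamma\le\kappa$, and also over instances with $\rho\le\kappa$;*
- *$\Theta(\log n/\log\log n)$ over instances with at most $n$ non-dummy tasks;*
- *$\Theta(k)$ over instances with at most $k$ different positive maximum delays.*

**Proof.** The upper bounds follow from Theorem 3 and $\Gamma\le|V|$. For the first two lower bounds, use Theorem 4 with $\Gamma=\lfloor\kappa\rfloor$ or $\Gamma=\lfloor\sqrt n\rfloor$ and the largest admissible $H$. For the third, take $H=k$. ∎

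## 6. Conclusion

We have determined the order of the worst-case cost of additive delay allowances in Γ-robust two-stage project scheduling. The loss is a constant factor when the maximum delays are of comparable size, and $\Theta(\log\Gamma/\log\log\Gamma)$ in general. Affine bounds on the finish times can thus be far cheaper than affine finish times, and they still come from a compact linear program.

The lower bound concerns additive allowances and the value of (4). It does not rule out better approximation algorithms of another kind. The constants in the upper bound are large, and we have not tested the formulation computationally. Finding the exact worst-case ratio for equal delays, and comparing (4) with the heuristics of Koster et al. (2024) on benchmark instances, are natural next steps.
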